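# The Price of Never Retraining: Incremental Explanations Pay Quadratically for Sparse Tags

Claude

*Autonomous unpublished manuscript*

*Keywords*: Explainable recommendation systems; Online learning; Semi-random feedback; Lower bounds

**ABSTRACT**

The explainable recommender O³ERS avoids retraining by keeping one small record for each user, item, and tag, and by updating only the records that a piece of feedback mentions. We ask whether any learner with this architecture can learn explanations as quickly as one that retrains. Suppose that there are $N$ entities of each kind and that every displayed tag is answered with probability at least $p$. Retraining has cumulative explanation error $\tilde O(N/p)$ at fixed latent dimension. We prove that every incremental learner with $B$-bit records has error $\Omega(\min\{T,\ N/p^2,\ N^{3/2}/\sqrt{B\log N}\})$ after $T$ rounds, already in dimension one and for all $B$ up to order $N/\log N$. The bound needs no complexity assumption. It holds even if an observer who knows the true model broadcasts $B$ bits before every round. Conversely, when clicks carry all latent directions, an incremental learner with polylogarithmic records attains $\tilde O(N/p)$.

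## 1. Introduction

A tag-based explainable recommendation system (ERS) justifies each recommended item with a few tags. Liang et al. [1] proposed O³ERS, which learns these tags online. It stores auxiliary matrices for every user, item, and tag. When a user labels a movie as "romantic", the system rewrites the records of that user, that movie, and that tag, and then discards the event. We call any such method *incremental*. Stochastic gradient descent on embedding tables is another example.

Incremental updates are cheap, but their statistical cost is unclear. Tag feedback is sparse, and users decide for themselves when to give it. This raises two problems.

**Problem 1:** Can an incremental learner extract as much from sparse, self-selected tags as a learner that retrains?

A failure of one update rule would not settle this problem, because another rule, a wider embedding, or some shared state might repair it. A negative answer has to cover all of these.

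**Problem 2:** If it cannot, can clicks close the gap?

O³ERS shares latent vectors between its two tasks in the hope that clicks compensate for missing tags. It is natural to ask how much this sharing can gain.

We answer no to Problem 1 and yes to Problem 2. Our contributions are the following.

1. We prove that incremental learners can need order $N/p^2$ rounds to learn explanations that retraining learns in $\tilde O(N/p)$ rounds (Theorem 2). On the same instances, a centralized learner attains $O(N/p)$ in polynomial time with $O(N\log N)$ bits of memory (Proposition 1).
2. We derive this from a general limit on what bounded records can learn from three-way interactions (Theorem 1). It covers arbitrary update rules and polynomially many updates per entity.
3. We give an incremental learner with error $\tilde O(N/p)$ when the click model is well conditioned (Theorem 3).

Section 2 reviews earlier work. Section 3 presents the model and the results, and Section 4 concludes. The proofs are in the appendices.

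## 2. Related Work

Two groups of studies bear on our problems: algorithms for factorization models, and lower bounds for restricted learners.

### 2.1. Learning Factorization Models

#### *2.1.1. Uniform Feedback*

The explanation score of [1] is the pairwise interaction model of Rendle and Schmidt-Thieme [2]. Chen et al. [3] recovered such models from nearly linearly many uniformly sampled entries. For matrices, Jin et al. [4] proved that incremental gradient steps converge from a warm start under uniform sampling. Our positive result adapts the noisy power method of Hardt and Price [5].

#### *2.1.2. Semi-random Feedback*

Cheng and Ge [6] studied matrix completion in which every entry is revealed with probability *at least* $p$. They showed that the additional entries can defeat standard nonconvex methods, and they repaired these methods by a global reweighting. We use the same feedback model. The idea of hiding a near-cancellation in the design also appears in hardness results for sparse regression [7, 8].

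These studies analyze particular algorithms or give evidence of computational hardness. They do not determine the limits of incremental learning.

### 2.2. Lower Bounds for Restricted Learners

#### *2.2.1. Restricted Computation*

Three-way parities and tensors have a well-known barrier at $N^{3/2}$ samples for statistical query algorithms [9] and sum-of-squares relaxations [10]. The closest result to ours is due to Celentano, Montanari, and Wu [11]. They bound the accuracy of all first-order methods by a message-passing recursion, for a number of iterations that stays fixed as $N$ grows. In our setting an entity is updated up to about $\sqrt N$ times. Its record can then depend on almost the whole history, so a reduction to a tree is unavailable.

#### *2.2.2. Restricted Memory*

Memory–sample tradeoffs [12, 13] restrict the total state of a learner. They cannot yield our bound, because the records together are large enough to run a successful algorithm.

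Our proof borrows two tools. The first is that conditioning on random coordinates reduces correlations [14, 15]. The second is that a short message has little influence on most of many independent trials [16]. To our knowledge, their combination into a backward induction over snapshots of the records is new, and so is the resulting separation.

## 3. Methodology

We first define the setting and a hard instance. We then analyze all incremental learners and describe a learner that uses clicks.

### 3.1. Notations and Problem Settings

There are $N\ge3$ users, $N$ items, and $N$ tags, together called *entities*. As in [1], the mean click and the explanation score are

$$\boldsymbol m_u^\top\boldsymbol n_a+\boldsymbol g_u^\top\boldsymbol h_a\qquad\text{and}\qquad f(u,a,v)=(\boldsymbol m_u,\boldsymbol n_a)^\top\boldsymbol s_v. \tag{1}$$

The vectors $\boldsymbol m_u,\boldsymbol n_a,\boldsymbol g_u,\boldsymbol h_a\in\mathbb R^d$ and $\boldsymbol s_v\in\mathbb R^{2d}$ are unknown and have norm at most one. Both quantities in (1) lie in $[-1,1]$.

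In round $t$, a uniformly random triple $I_t=(u_t,a_t,v_t)$ arrives, and the learner predicts a score $\hat y_t$. It then observes a click $r_t\in\{\pm1\}$ with the mean in (1). Independently, the tag is *answered* with an unknown probability $\rho(I_t)\ge p$. An answer is a sign $y_t$ with mean $f(I_t)$. Rounds are independent. The explanation regret is

$$\mathrm{Reg}(T)=\sum_{t=1}^T\mathbb E\,(\hat y_t-f(I_t))^2 .$$

An **incremental learner** has a $B$-bit record $R_i^t$ for every entity $i$ and a shared $B$-bit *bulletin* $G^t$, where $B\ge\ln N$. Its *view* in round $t$ is $(I_t,R^{t-1}_{I_t},G^{t-1})$. It obeys three rules.

- The initial records do not depend on the instance.
- The prediction is a function of the view.
- Only the three records in the view change. Their new values, and the new bulletin, are functions of the view and the feedback.

These functions are arbitrary and may depend on $t$ and on shared random coins. Our lower bounds allow more: $G^t$ may be any function of the whole history and the true parameters. With one candidate item and one tag per round, O³ERS is an incremental learner whose records hold $O(d^2)$ finite-precision numbers.

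We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_1$ for the $\ell_1$ norm.

### 3.2. The Parity Instance

Let $d=1$ and $p\le1/2$. Give every entity an independent uniform type $x_i\in\{\pm1\}^2$, and set

$$m_u=g_u=x_{u,1},\qquad n_a=-h_a=x_{a,1},\qquad \boldsymbol s_v=x_v/2 .$$

Clicks are then fair coins. With $\alpha=x_{u,1}x_{v,1}$ and $\beta=x_{a,1}x_{v,2}$, the score is $f=(\alpha+\beta)/2$. The answer probability is

$$\rho=1\ \text{ if }\alpha\ne\beta,\qquad \rho=p\ \text{ if }\alpha=\beta .$$

Thus informative answers are mixed with many uninformative ones. The two kinds are distinguished by the parity $\alpha\beta$, which depends on all three entities.

**Proposition 1.** ***(Regret with Retraining)***

*(i) A learner that keeps the history achieves $\mathrm{Reg}(T)=O(dN\ln(3T)/p)$ on every instance.*

*(ii) On the parity instance, a polynomial-time learner with $O(N\log N)$ bits of stored state achieves $\mathrm{Reg}(T)\le5N/p$.*

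### 3.3. Regret Analysis of Incremental Learners

We work in a more general model. Entities have independent uniform types $x_i\in[q]$, and the feedback $o_t$ is drawn from a channel $K(\cdot\mid x_{I_t})$. Let $\nu$ be the average of $K$ over all three types. We call $K$ **$\varepsilon$-quiet** if:

- averaging $K$ over any two types gives $\nu$;
- averaging $K$ over any one type gives a law whose $\chi^2$-divergence from $\nu$ is at most $\varepsilon^2$.

Constants in this subsection depend only on $q$. We fix the learner's coins. Let $\omega_t=(I_t,o_t)$ and $F_t=(x,\omega_1,\dots,\omega_t)$, and let $P$ be the law of $F_T$. The records and the bulletin at time $t$ are functions of $F_t$.

Put $\xi_i=e_{x_i}-\mathbf 1/q\in\mathbb R^q$. For any law $Q$ of $F_T$, the potential

$$\Psi_t(Q)=\sum_i\mathbb E_Q\big|\mathbb E_Q[\xi_i\mid R_i^t]\big|^2\le3N$$

measures how much the records know about their own entities. Let $W$ be any finitely valued *advice*, jointly distributed with $F_T\sim Q$. It may depend on future rounds. We write $Q^W$ for the conditional law of $F_T$ and put

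$$\Phi_t(W)=\mathbb E\,\Psi_t(Q^W)=\sum_i\mathbb E\big|\mathbb E[\xi_i\mid R_i^t,W]\big|^2 .$$

A **snapshot** at time $t$ is $S=(J,x_J,R_J^t,G^t)$, where $J=(j_1,j_2,j_3)$ is a fresh uniform triple independent of $(F_T,W)$. Its value is

$$\Delta_t(W)=\Phi_t(W,S)-\Phi_t(W)\ge0 .$$

**Lemma 1.** ***(Near Independence of Three Types)*** *Let $\pi$ be the law of $x_J$ given $(J,R_J^t,G^t,W)$, and let $\mu_i$ be the law of $x_i$ given $(R_i^t,W)$. Then*

$$\mathbb E\|\pi-\mu_{j_1}\otimes\mu_{j_2}\otimes\mu_{j_3}\|_1^2\le3q\,\Delta_t(W)/N .$$

The tilted law and the advice can distort round $\tau$. We measure this distortion by

$$\iota_\tau(W)=\mathbb E\,\mathrm{KL}\big(\mathrm{law}(\omega_\tau\mid F_{\tau-1},W)\,\big\|\,P(\omega_\tau\in\cdot\mid x)\big).$$

**Lemma 2.** ***(Knowledge Gained in One Round)*** *There is $C_1\ge2$ with the following property. Let $K$ be $\varepsilon$-quiet and let $S$ be a snapshot at time $\tau-1$. If $\Pr[\Psi_{\tau-1}(Q^{W,S})>\theta N]\le\delta$, then*

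$$\Phi_\tau(W)\le\Big(1+\frac{C_1(\theta+\varepsilon^2)}N\Big)\Phi_{\tau-1}(W)+\frac{C_1}N\Delta_{\tau-1}(W)+C_1\big(\iota_\tau(W)+\delta\big). \tag{2}$$

The middle term accounts for everything that the records may have encoded about each other. We do not bound it directly. It equals the gain from adding a snapshot to the advice with probability $C_1/N$. Going backward through $T$ rounds therefore costs only $O(T/N)$ snapshots on average.

**Lemma 3.** ***(Knowledge until Time $T$)*** *There are $c_0,C_2,C_3>0$ with the following property. Let $K$ be $\varepsilon$-quiet and*

$$N\le T\le\min\Big\{\frac N{\varepsilon^2},\ \frac{c_0N^{3/2}}{\sqrt{B\ln N}}\Big\}. \tag{3}$$

*Put $A_t=C_2B\ln N\,\big(1+(T-t)/N\big)$. Then $\Psi_t(Q)\le C_3A_0$ for every $t\le T$ and every law $Q\le e^{A_t}P$.*

**Theorem 1.** ***(Limit of Incremental Learning)*** *Let $K$ be $\varepsilon$-quiet and assume (3). Let $\pi_t$ be the law of $x_{I_t}$ given the view in round $t$. For every incremental learner and every $t\le T$,*

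$$\mathbb E\|\pi_t-\mathrm{uniform}\|_1^2\le C\,\frac{TB\ln N}{N^2}.$$

The parity instance is $p$-quiet, which answers Problem 1.

**Theorem 2.** ***(Explanation Regret of Incremental Learners)*** *There is an absolute constant $c>0$ with the following property. Let $0<p\le1/2$ and $\ln N\le B\le cN/\ln N$. Every incremental learner satisfies, on average over the parity instance,*

$$\mathrm{Reg}(T)\ge c\min\Big\{T,\ \frac N{p^2},\ \frac{N^{3/2}}{\sqrt{B\ln N}}\Big\}.$$

*The same bound holds if clicks and answers equal their means plus standard Gaussian noise.*

For example, let $p=N^{-1/4}$ and $T=N^{3/2}$, and let $B$ be polylogarithmic. Every incremental learner has regret $\tilde\Omega(N^{3/2})$, whereas the learner of Proposition 1(ii) has regret $O(N^{5/4})$.

### 3.4. A Click-Assisted Incremental Learner

Write $\bar m_u=(\boldsymbol m_u,\boldsymbol g_u)$ and $\bar n_a=(\boldsymbol n_a,\boldsymbol h_a)$. We now assume that, for a known $\kappa>0$,

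$$\frac1N\sum_u\bar m_u\bar m_u^\top\succeq\kappa I,\qquad\frac1N\sum_a\bar n_a\bar n_a^\top\succeq\kappa I. \tag{4}$$

Let $\ell=\ln(NT)$ and $\eta=\kappa^{3/2}/15$. For a large absolute constant $C$, let $D=\lceil C(d+\ell)\rceil$ and $L=\lceil C\ell/\kappa^4\rceil$. Phase 1 runs first. Phases 2 and 3 then run together.

#### *3.4.1. Phase 1: Probe Learning*

Each item starts with a uniform random *probe* $\vartheta_a\in\{\pm D^{-1/2}\}^D$. During an epoch of $2NL$ rounds, each user computes the mean $z_u$ of its first $L$ values of $r_t\vartheta_{a_t}$, or sets $z_u=0$ if it has too few. The bulletin accumulates

$$\Gamma=\frac1N\sum_uz_uz_u^\top+2\eta^2I .$$

The user's probe is $\vartheta_u=\Gamma^{-1/2}z_u$, which is evaluated whenever the user appears. The next epoch exchanges the roles of users and items. After $\lceil\log_2N\rceil+2$ epochs, the latest probes on both sides are frozen. The prediction in this phase is zero.

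#### *3.4.2. Phase 2: Feature Estimation*

Each user keeps a new running mean of $r_t\vartheta_{a_t}$, and each item keeps one of $r_t\vartheta_{u_t}$. Both start at zero. The feature $\varphi_t\in\mathbb R^{2D}$ concatenates the means of $u_t$ and $a_t$ before round $t$.

#### *3.4.3. Phase 3: Online Explanation*

Each tag runs the Vovk–Azoury–Warmuth forecaster [17] on the pairs $(\varphi_t,y_t)$ from its answered rounds. The learner outputs the current tag's forecast at $\varphi_t$, clipped to $[-1,1]$.

Probes and features are rounded with Euclidean error at most $1/(2NT)$.

**Theorem 3.** ***(Explanation Regret with Informative Clicks)*** *Assume (4) and $N\ge200/\kappa$. The learner above is incremental with $B=O((d+\ell)^2\ell)$. For all answer probabilities $\rho\ge p$,*

$$\mathrm{Reg}(T)=O\Big(\frac{N\ell^2}{\kappa^4p}\Big).$$

### 3.5. Discussions

**The source of the gap.** By Proposition 1(ii), the parity instance requires little data, memory, or computation. The difficulty is to deliver to each entity the information that concerns it. Taking $1/p$ to be a large power of $\log N$ in Theorem 2 shows that matching retraining within logarithmic factors requires $B\ge N/\mathrm{polylog}\,N$. A single record or the bulletin must then be almost as large as the entire model.

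**Variants.** The bound does not come only from unanswered rounds. Appendix E shows that the expected error on answered rounds is at least $p/8$ per round. With $p=\frac12\sqrt{N/T}$ and $T$ as in (3), this is $\sqrt{NT}/16$, against $O(N\log T)$ for retraining.

The cancellation in the clicks is also inessential. With $d=2$, take $\boldsymbol m_u=(x_{u,1},0)$ and $\boldsymbol n_a=(0,x_{a,1})$, with any fixed private vectors. Clicks are then independent of the types and can be generated from the learner's coins.

**Tensor completion.** The channel $o=x_ux_ax_v$ on signs is $0$-quiet. Theorem 1 therefore shows that incremental learners need $\Omega(N^{3/2}/\sqrt{B\log N})$ samples to predict a noiseless rank-one tensor. For this class of algorithms, the barrier of [9, 10] holds unconditionally, up to the factor $\sqrt{B\log N}$.

## 4. Conclusion and Future Work

In the explanation model of O³ERS, giving up retraining can square the cost of tag sparsity, whatever update rule is used. Informative clicks remove this penalty, which gives a polynomial advantage to sharing latent vectors between the two tasks.

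Our study is theoretical, and the constants in the lower bound are far from practical. Three questions remain. First, we have not proved a general incremental upper bound of order $N/p^2$, so the worst case may be harder still. Second, the lower bound may extend beyond $N^{3/2}$ rounds when the bulletin has no access to the true model. Third, Theorem 3 assumes uniformly random user–item pairs, and it would be useful to cover pairs chosen by a recommendation policy.

## A. Proof of Lemma 1 (Near Independence of Three Types)

We omit the time index. Put

$$b_i=\mathbb E[\xi_i\mid R_i,W]=\mu_i-\mathbf 1/q,\qquad b_i^+=\mathbb E[\xi_i\mid R_i,W,S].$$

By orthogonality, $\Delta=\sum_i\mathbb E|b_i^+-b_i|^2$.

Let $O=(J,R_J,G,W)$, and let $\pi^k$ be the law of $x_{j_k}$ given $O$ and $x_{j_1},\dots,x_{j_{k-1}}$. Replacing the three factors of $\pi$ one at a time, starting with the last, gives

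$$\|\pi-\mu_{j_1}\otimes\mu_{j_2}\otimes\mu_{j_3}\|_1\le\sum_{k=1}^3\mathbb E\big[\|\pi^k-\mu_{j_k}\|_1\,\big|\,O\big].$$

Let $S_{-k}$ be the snapshot with its $k$-th entity deleted. The index $j_k$ is independent of $(F_T,W,S_{-k})$. On the event $j_k=i$, the law $\pi^k$ is therefore the law of $x_i$ given $R_i$, $W$, and a function of $S_{-k}$. By Jensen's inequality,

$$\mathbb E|\pi^k-\mu_{j_k}|^2\le\frac1N\sum_{i\text{ of kind }k}\mathbb E|b_i^+-b_i|^2 .$$

Sum over $k$, and use Cauchy–Schwarz and $\|\cdot\|_1^2\le q|\cdot|^2$. ∎

## B. Proof of Lemma 2 (Knowledge Gained in One Round)

Use the notation of Appendix A at time $\tau-1$. Abbreviate $\Phi=\Phi_{\tau-1}(W)$ and $\iota=\iota_\tau(W)$.

**Step 1: Isolating the three updated records.** Write $\mathbb E[\xi_i\mid R_i^\tau,W]=\phi_i(R_i^\tau,W)$. Set $\phi_i=0$ at arguments of probability zero, so that $|\phi_i|\le1$ everywhere. Define

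$$\gamma_i=\phi_i(R_i^\tau,W)-b_i,\qquad\gamma_i^0=\phi_i(R_i^{\tau-1},W)-b_i,\qquad\psi_i(\gamma)=2\langle\gamma,\xi_i-b_i\rangle-|\gamma|^2 .$$

Any conditional expectation $b$ of $\xi_i$ satisfies $\mathbb E|b|^2=\mathbb E[2\langle b,\xi_i\rangle-|b|^2]$. Hence $\Phi_\tau(W)-\Phi=\sum_i\mathbb E\psi_i(\gamma_i)$.

Since $\gamma_i^0$ is a function of $(R_i^{\tau-1},W)$, we have $\mathbb E\psi_i(\gamma_i^0)=-\mathbb E|\gamma_i^0|^2$. Also, $\gamma_i=\gamma_i^0$ for $i\notin I_\tau$. Therefore

$$\Phi_\tau(W)-\Phi=\mathbb EY-U,\qquad Y=\sum_{i\in I_\tau}\big(\psi_i(\gamma_i)-\psi_i(\gamma_i^0)\big),\qquad U=\sum_i\mathbb E|\gamma_i^0|^2 .$$

**Step 2: Removing the distortion.** Let $\mathbb E'$ keep the law of $(F_{\tau-1},W)$ and draw $\omega_\tau$ afresh from $P(\cdot\mid x)$. The divergence of the actual joint law from this one is $\iota$.

The vectors $\gamma_i$, $\gamma_i^0$, and $\xi_i-b_i$ have norm at most $2$, so $|\psi_i(\gamma)|\le6|\gamma|$ at both arguments. Thus

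$$|Y|\le72,\qquad Y^2\le216\sum_{i\in I_\tau}\big(|\gamma_i|^2+|\gamma_i^0|^2\big).$$

Apply the entropy inequality $\mathbb EX\le\iota+\ln\mathbb E'e^X$ to $X=Y/432$. Since $e^X\le1+X+X^2$ for $|X|\le1$,

$$\mathbb EY\le432\iota+\mathbb E'Y+\frac12\mathbb E'\sum_{i\in I_\tau}\big(|\gamma_i|^2+|\gamma_i^0|^2\big).$$

Under $\mathbb E'$, the triple $I_\tau$ is a fresh uniform triple, which we call $J$. The terms containing $\gamma_i^0$ contribute $3U/(2N)\le U$. We obtain

$$\Phi_\tau(W)-\Phi\le432\iota+\sum_{k=1}^3\mathbb E'\Big[2\langle\gamma_{j_k},\xi_{j_k}-b_{j_k}\rangle-\frac12|\gamma_{j_k}|^2\Big]. \tag{5}$$

**Step 3: Using quietness.** Let $L_o(z)$ be the density of $K(\cdot\mid z)$ with respect to $\nu$, so $0\le L_o\le q^3$. We treat $k=1$, as the other two terms are symmetric. Define

$$V_o=\sum_z\pi(z)L_o(z)\,(e_{z_1}-\mu_{j_1}),\qquad Z_o=\sum_z\pi(z)L_o(z)-1 .$$

Because the learner is incremental, $\gamma=\gamma_{j_1}$ is a function of $(O,o)$. Conditionally on $O$, the term in (5) equals

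$$\int\Big(2\langle\gamma,V_o\rangle-\frac12|\gamma|^2(1+Z_o)\Big)d\nu\le\frac12\int\big(2|V_o|+|Z_o|\big)^2d\nu .$$

Here we used $\frac12|\gamma|^2|Z_o|\le|\gamma||Z_o|$ and maximized over $|\gamma|$.

Replacing $\pi$ by $\bar\pi=\mu_{j_1}\otimes\mu_{j_2}\otimes\mu_{j_3}$ changes $V_o$ and $Z_o$ by at most $2q^3\|\pi-\bar\pi\|_1$. After this replacement, both have magnitude at most $2\max_{z_1}|\zeta_o(z_1)|$, where

$$\zeta_o(z_1)=\sum_{z_2,z_3}\mu_{j_2}(z_2)\mu_{j_3}(z_3)L_o(z)-1 .$$

Let $L_o^{12}$ and $L_o^{13}$ be the averages of $L_o$ over $z_3$ and over $z_2$. Substitute $\mu_i=\mathbf 1/q+b_i$. The entries of $b_i$ sum to zero, so the first quietness condition gives

$$\zeta_o(z_1)=\sum_{z_2}b_{j_2}(z_2)(L_o^{12}-1)+\sum_{z_3}b_{j_3}(z_3)(L_o^{13}-1)+\sum_{z_2,z_3}b_{j_2}(z_2)b_{j_3}(z_3)L_o(z).$$

The second quietness condition now yields

$$\int\max_{z_1}\zeta_o(z_1)^2\,d\nu\le C\Big(\varepsilon^2\big(|b_{j_2}|^2+|b_{j_3}|^2\big)+|b_{j_2}|^2|b_{j_3}|^2\Big).$$

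Using Lemma 1 and $\sum_k\mathbb E|b_{j_k}|^2=\Phi/N$, we conclude that

$$\Phi_\tau(W)-\Phi\le C\Big(\iota+\frac\Delta N+\frac{\varepsilon^2\Phi}N+\sum_{k<l}\mathbb E\,|b_{j_k}|^2|b_{j_l}|^2\Big). \tag{6}$$

**Step 4: The quadratic term.** Average over $j_k$, and then use $|b_i|^2\le2|b_i^+|^2+2|b_i^+-b_i|^2$. The quantity $|b_{j_l}|^2\le1$ is a function of $(W,S)$. Therefore

$$\mathbb E\,|b_{j_k}|^2|b_{j_l}|^2\le\frac1N\sum_i\mathbb E\,|b_i|^2|b_{j_l}|^2\le\frac2N\mathbb E\big[\Psi_{\tau-1}(Q^{W,S})\,|b_{j_l}|^2\big]+\frac{2\Delta}N .$$

By the hypothesis and $\Psi\le3N$, this is at most $2\theta\Phi/N+6\delta+2\Delta/N$. Substituting into (6) proves (2). ∎

## C. Proof of Lemma 3 (Knowledge until Time $T$)

A snapshot takes at most $e^\lambda$ values, where $\lambda=\ln(N^3q^32^{4B})=O(B)$. Take $C_2$ sufficiently large in terms of $C_1$ and $q$, and set

$$C_3=3C_1e^{5C_1},\qquad c_0=(2C_2C_3)^{-1/2}.$$

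Then (3) implies

$$N\ge C_1,\qquad T\le N^{3/2},\qquad C_3A_0\le N^2/T. \tag{7}$$

We use strong induction on $t$. Fix $t$ and $Q\le e^{A_t}P$, and let $F_T\sim Q$. For each time $0,\dots,t-1$, independently take a snapshot with probability $C_1/N$, and write a blank otherwise. Let $W_\tau$ list the results for times $\tau,\dots,t-1$. Then $W_t$ is empty, $\Phi_t(W_t)=\Psi_t(Q)$, and

$$\Phi_{\tau-1}(W_{\tau-1})=\Phi_{\tau-1}(W_\tau)+\frac{C_1}N\Delta_{\tau-1}(W_\tau). \tag{8}$$

**Step 1: The hypothesis of Lemma 2.** For $1\le\tau\le t$, put $k=(t-\tau+1)/N$. If $k<1$, we use $\theta_\tau=3$ and $\delta_\tau=0$, which are always valid. This applies to fewer than $N$ rounds.

Suppose that $k\ge1$, and let $m=\lceil(2C_1+4\ln N)k\rceil$. The number of snapshots in $W_\tau$ is binomial with mean at most $C_1k$. It exceeds $m$ with probability at most $e^{(e-1)C_1k-m}\le N^{-4}$.

Let $S$ be a further snapshot at time $\tau-1$. Each snapshot is specified by its time and its value, and $T+1\le e^\lambda$. So at most $e^{2\lambda(m+1)}$ values of $(W_\tau,S)$ have at most $m$ snapshots in $W_\tau$.

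With probability at least $1-2N^{-4}$, the realized value thus has probability at least $N^{-4}e^{-2\lambda(m+1)}$. In that case, for large $C_2$,

$$Q^{W_\tau,S}\le N^4e^{2\lambda(m+1)}Q\le e^{C_2kB\ln N}\,Q\le e^{A_{\tau-1}}P .$$

The induction hypothesis and (7) give $\Psi_{\tau-1}(Q^{W_\tau,S})\le N^2/T$. We may therefore use $\theta_\tau=N/T$ and $\delta_\tau=2N^{-4}$.

**Step 2: Iteration.** Lemma 2 and (8) give

$$\Phi_\tau(W_\tau)\le\Big(1+\frac{C_1(\theta_\tau+\varepsilon^2)}N\Big)\Phi_{\tau-1}(W_{\tau-1})+C_1\big(\iota_\tau(W_\tau)+\delta_\tau\big).$$

We have $\sum_\tau(\theta_\tau+\varepsilon^2)/N\le3+1+1$ and $\sum_\tau\delta_\tau\le1$. Hence

$$\Psi_t(Q)\le e^{5C_1}\Big(\Phi_0(W_0)+C_1\sum_{\tau=1}^t\iota_\tau(W_\tau)+C_1\Big). \tag{9}$$

**Step 3: The total distortion.** Let $\iota_0=\mathbb E\,\mathrm{KL}(\mathrm{law}(x\mid W_0)\,\|\,\mathrm{uniform})$. The initial records are constant. Pinsker's inequality and superadditivity of divergence from a product law give $\Phi_0(W_0)\le2\iota_0$.

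Since $W_\tau$ is a function of $W_0$, convexity gives $\iota_\tau(W_\tau)\le\iota_\tau(W_0)$. By the chain rule,

$$\iota_0+\sum_{\tau=1}^t\iota_\tau(W_0)\le\mathbb E\,\mathrm{KL}(Q^{W_0}\|P)=\mathrm{KL}(Q\|P)+I(F_T;W_0)\le A_t+H(W_0).$$

Each entry of $W_0$ has entropy at most $(C_1/N)(\ln(eN)+\lambda)$. So $H(W_0)\le A_0$ for large $C_2$. Now (9) gives

$$\Psi_t(Q)\le e^{5C_1}C_1(2A_0+1)\le C_3A_0 .$$

For $t=0$, the same argument applies with no use of the induction hypothesis. ∎

## D. Proof of Theorem 1 (Limit of Incremental Learning)

Take $Q=P$, empty advice, and a snapshot $S$ at time $t-1$. The arriving triple is a fresh uniform triple, so Lemma 1 applies to $\pi_t$. Moreover,

$$\|\bar\pi-\mathrm{uniform}\|_1^2\le3q\sum_k|b_{j_k}|^2 .$$

Combining these bounds gives $\mathbb E\|\pi_t-\mathrm{uniform}\|_1^2\le6q\,\Phi_{t-1}(S)/N$.

Except with probability $N^{-4}$, we have $P^S\le N^4e^\lambda P\le e^{A_{t-1}}P$. Lemma 3 then gives

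$$\Phi_{t-1}(S)\le C_3A_0+3N^{-3}=O(TB\ln N/N).\qquad∎$$

## E. Proof of Theorem 2 (Explanation Regret of Incremental Learners)

We first check that the channel is $p$-quiet. The click is independent of everything else and can be ignored. Given any one type, or given the user and item types together, $(\alpha,\beta)$ is uniform. Given the user and tag types, $\alpha$ is fixed and $\beta$ is uniform. The remaining case is symmetric.

Given $\alpha$, there is no answer with probability $(1-p)/2$. The answer $y$ has probability $\frac14+\frac p2\mathbf 1\{y=\alpha\}$, whereas $\nu(y)=(1+p)/4$. The divergence is $p^2/(2(1+p))\le p^2$.

For Gaussian noise with density $\phi$, the answer has density $\frac12\phi(y)+\frac p2\phi(y-\alpha)$. The divergence is then at most

$$\frac{p^2}8\int\frac{(\phi(y-1)-\phi(y+1))^2}{\phi(y)}\,dy=\frac{p^2(e-e^{-1})}4\le p^2 .$$

Choose a small absolute constant $c_1\le c_0$, and let

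$$T_0=\Big\lfloor\min\big\{N/p^2,\ c_1N^{3/2}/\sqrt{B\ln N}\big\}\Big\rfloor .$$

If $c\le c_1^2$, then $T_0\ge N$. Fix the learner's coins and apply Theorem 1 with horizon $T_0$, extending the learner arbitrarily if necessary. For $t\le T_0$,

$$\mathbb E\|\pi_t-\mathrm{uniform}\|_1^2\le C\,T_0^2B\ln N/N^3\le Cc_1^2\le1/32 .$$

With probability at least $1/2$, we thus have $\|\pi_t-\mathrm{uniform}\|_1\le1/4$. The events $f=1$ and $f=-1$ then both have conditional probability at least $1/8$. Together they contribute conditional error at least

$$\tfrac18\big((\hat y_t-1)^2+(\hat y_t+1)^2\big)\ge\tfrac14 .$$

Summing over rounds and averaging over the coins gives $\mathrm{Reg}(T)\ge\min\{T,T_0\}/8$. Every round is answered with conditional probability at least $p$, so the error counted only on answered rounds is at least $p\min\{T,T_0\}/8$. ∎

## F. Proof of Proposition 1 (Regret with Retraining)

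Let $\chi_t$ indicate that round $t$ is answered, and put $f_t=f(I_t)$. For predictions $\hat y_t$ and $y_t'$ made before the feedback,

$$\mathbb E\,\chi_t\big[(\hat y_t-y_t)^2-(y_t'-y_t)^2\big]=\mathbb E\,\chi_t\big[(\hat y_t-f_t)^2-(y_t'-f_t)^2\big]\ge p\,\mathbb E(\hat y_t-f_t)^2-\mathbb E(y_t'-f_t)^2. \tag{10}$$

**(i)** Discretize each of $\boldsymbol m_u,\boldsymbol n_a,\boldsymbol s_v$ to accuracy $1/T$, and clip the resulting scores to $[-1,1]$. This gives $M\le(3T)^{4dN}$ experts, one of which is uniformly within $O(1/T)$ of $f$.

Square loss on $[-1,1]$ is $1/8$-exp-concave. Exponential weighting therefore exceeds the loss of the best expert by at most $8\ln M$ [17, Section 3.3]. Run it on the answered rounds and apply (10).

**(ii)** Represent a triple by $e_u+e_a+e_v\in\mathbb F_2^{3N}$. The sign $\alpha\beta=x_{u,1}x_{a,1}(x_{v,1}x_{v,2})$ is a character of this vector, and it equals one on every unanswered triple. Call a triple *certified* if its vector lies in the span of earlier unanswered triples. Certified triples have $\alpha=\beta$. Store at most $3N$ triples that form a basis of this span.

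An answer on a certified triple reveals $x_{u,1}x_{v,1}$. Store a spanning forest of the user–tag pairs revealed in this way. If the current triple is certified and the forest connects $u$ to $v$, predict the product of the signs along the path, which equals $f$. Otherwise predict zero.

Errors occur only when $\alpha=\beta$, and each costs one. An error on an uncertified triple enlarges the basis with probability $1-p$. An error on a certified triple enlarges the forest with probability $p$. Hence

$$\mathrm{Reg}(T)\le\frac{3N}{1-p}+\frac{2N}p\le\frac{5N}p.\qquad∎$$

## G. Proof of Theorem 3 (Explanation Regret with Informative Clicks)

Taking traces in (4) gives $\kappa\le1/d$. We use three standard facts.

- **(a)** A $2d\times D$ matrix with independent, centered, isotropic, $O(1)$-subgaussian columns has least singular value at least $\sqrt D-C(\sqrt{2d}+z)$ with probability at least $1-2e^{-z^2}$ [18, Theorem 4.6.1].
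- **(b)** A sum of $m$ independent centered Euclidean vectors of norm at most $b$ has norm at most $bz\sqrt{2m}$ with probability at least $1-2e^{-z^2}$ [19, Theorem 3.5].
- **(c)** On at most $T$ examples with $|y|\le1$ and features in $\mathbb R^{2D}$ of norm at most $b$, the Vovk–Azoury–Warmuth forecaster exceeds the square loss of any linear predictor $w$ by at most $|w|^2+2D\ln(1+Tb^2)$ [17, Theorem 11.8].

We take $z^2=3\ell$ throughout.

**Step 1: Probes.** For item probes, let $H=\frac1N\sum_a\bar n_a\vartheta_a^\top$, and let $\sigma$ be its $2d$-th singular value. Let $\Sigma$ and $\Sigma'$ be the user and item matrices in (4). Applying (a) to $\sqrt{ND}\,\Sigma'^{-1/2}H$ gives $\sigma\ge\frac12\sqrt{\kappa/N}$ initially.

Consider an epoch that starts with this bound and with probe norms at most $4/\sqrt\kappa$. Each user has at least $L$ visits, except with probability $e^{-L/4}$. Given the sequence of users, the samples are independent, and those of user $u$ have mean $H^\top\bar m_u$.

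Write $z_u=H^\top\bar m_u+\epsilon_u$ and $E=\frac1N\sum_u\bar m_u\epsilon_u^\top$. By (b) and the choice of $L$,

$$|\epsilon_u|\le\eta\ \text{ for all }u,\qquad\|E\|\le\eta/\sqrt N .$$

With $X=\Sigma^{1/2}H$, it follows that

$$\tfrac12X^\top X+\eta^2I\preceq\Gamma\preceq2X^\top X+4\eta^2I .$$

The left inequality gives $|\Gamma^{-1/2}z_u|\le\sqrt{2\bar m_u^\top\Sigma^{-1}\bar m_u}+1\le3/\sqrt\kappa$. So the rounded probes again have norm at most $4/\sqrt\kappa$.

Before rounding, the new matrix is

$$H'=\frac1N\sum_u\bar m_u\vartheta_u^\top=(\Sigma^{1/2}X+E)\Gamma^{-1/2}.$$

The term containing $E$ and the rounding each contribute at most $1/\sqrt N$ in norm. The right inequality therefore gives

$$\sigma'\ge\frac{\kappa\sigma}{\sqrt{2\kappa\sigma^2+4\eta^2}}-\frac2{\sqrt N}\ge\min\Big\{\sqrt{\frac\kappa6},\ \frac{6\sigma}{\sqrt\kappa}\Big\}-\frac2{\sqrt N}\ge\min\Big\{\frac{\sqrt\kappa}4,\ 2\sigma\Big\}.$$

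The last step uses $N\ge200/\kappa$ and $2/\sqrt N\le4\sigma/\sqrt\kappa$. The argument is the same with users and items exchanged.

Both frozen matrices $H$ and $H'$ thus have $2d$-th singular value at least $\sqrt\kappa/4$. A union bound gives total failure probability $O(1/T)$, which contributes $O(1)$ regret. Phase 1 itself contributes $O(NL\log N)=O(N\ell^2/\kappa^4)$.

**Step 2: Features.** Condition on a successful Phase 1. For every tag there is a vector $w_v$ with $|w_v|\le4/\sqrt\kappa$ and

$$f(u,a,v)=w_v^\top\big(H^\top\bar m_u,\ H'^\top\bar n_a\big).$$

After $j$ visits, an entity's running mean estimates its block of this vector with mean squared error at most $16/(\kappa\max\{1,j\})$. Summing over visits and entities, and including rounding, gives

$$\sum_t\mathbb E\big(w_{v_t}^\top\varphi_t-f_t\big)^2=O(N\ell/\kappa^2).$$

**Step 3: Explanations.** Apply (c) to each tag, and apply (10) with $y_t'=w_{v_t}^\top\varphi_t$. Clipping cannot increase the loss. The regret after Phase 1 is therefore

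$$O\Big(\frac Np\Big(\frac\ell{\kappa^2}+\frac1\kappa+D\ell\Big)\Big)=O\Big(\frac{N\ell^2}{\kappa^4p}\Big).$$

Finally, each record and the bulletin hold $O(D^2)$ counters, rounded numbers, or sums of their products. Each of these needs $O(\ell)$ bits. ∎
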